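# Description Length Determines Information Theoretic Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information bounds on generalization depend on the dimension for some convex problems and are dimension free for others. We determine their strength on every rotation invariant problem of stochastic convex optimization, with any representation of the learned model. Let $k$ be the number of nats needed to describe a *known* parameter well enough to preserve its loss. At constant accuracy, the least information used by a learner with $m$ examples is of order $k/m$, up to a constant factor change in the accuracy at which $k$ is measured. Hence information bounds need about $\sqrt k$ examples, and we show that approximate differential privacy has the same sample complexity. It follows that no nontrivial coordinate-free assumption on a convex loss makes these bounds dimension free for proper learners. For improper learners, the question reduces to one-way communication complexity.

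## 1 Introduction

Counting parameters says little about a model that has more parameters than training examples. Information theoretic bounds instead count what the output $h_S$ retains about the sample $S$. For bounded losses and $m$ examples [18, 22],

$$
\text{generalization gap}(h_S)=O\left(\sqrt{I(h_S;S)/m}\right). \tag{1}
$$

Livni [13] tested this approach in stochastic convex optimization (SCO), where the sample complexity is independent of the dimension $d$. For the loss $\|w-z\|^2$, he showed that every accurate learner has $I(h_S;S)\ge d/\mathrm{poly}(m)$ on some distribution. He also observed that rounding to a net gives information $\tilde O(d)$. He asked whether structural or distributional assumptions can circumvent the lower bound.

A single hard instance cannot settle this, because (1) does succeed on some high dimensional problems. For example, adding Gaussian noise to a linear predictor makes its information independent of $d$ and barely changes its predictions [12].

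**Covering as a baseline:** In both examples, the answer can be guessed without looking at a sample. Suppose that we already know a parameter $w$ and only want to transmit a model whose loss is nearly as small on every example. This takes about $d$ bits for the squared distance, and a number of bits independent of $d$ for linear prediction. We call this cost the *description length* $k$. It is the logarithm of a randomized covering number.

A short description gives a learner with little information. The converse is false in general. Mutual information compares the output with a prior that may depend on the unknown distribution, while a description has to use one prior for all distributions. This leads to our question:

> *Which problems can be learned with little information, and how little?*

We answer it for all convex problems that have no preferred coordinate system. Suppressing the dependence on the accuracy,

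$$
\text{least mutual information with } m \text{ examples}\ \approx\ k/m .
$$

This is a statement about each problem separately. Its lower bound does not need convexity. Thus, on rotation invariant problems, (1) gives a dimension-free guarantee exactly when a randomized covering argument does.

### 1.1 Related Work

Following [13], Attias et al. [1] and Voitovych et al. [21] proved lower bounds on conditional mutual information and on tracing for particular SCO instances. Feldman, Kornowski and Lyu [5] used strong data processing inequalities to prove memorization bounds for cluster classification.

The closest work is by Feldman, Lyu and Talwar [6]. They obtain tight information bounds for mean estimation, selection and PCA by comparing information about the sample with information about a Gaussian parameter. We use that comparison in Section 5, proved as in their treatment of PCA. On their problems, their dependence on the accuracy is sharper than ours. We add two general reductions. One constructs a hard family of distributions from any obstruction to short descriptions. The other converts any short description into a stable one.

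Our description length is a relative of representation dimension, which characterizes *pure* private PAC learning [3] and is equivalent to one-way communication complexity [7]. It does not characterize *approximate* privacy in general. For convex losses, the cost of approximate privacy is known to scale as $\sqrt d$ in the worst case [2] and to be dimension free for unconstrained linear prediction [11]. These dimension dependences are the two extremes of our characterization. Minimax arguments for the information complexity of learning appear in [14].

## 2 Setup and Main Results

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A *problem* consists of:

- a domain $\mathcal Z$ and a reference loss $f:\mathcal W\times\mathcal Z\to[-1,1]$ that is $1$-Lipschitz in $w$;
- a set $\mathcal H$ of permitted outputs and a loss $\ell:\mathcal H\times\mathcal Z\to[-1,1]$.

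The problem is *convex* if $f$ is convex in $w$, and *proper* if $\mathcal H=\mathcal W$ and $\ell=f$. We assume no convexity or continuity of $\ell$. For instance, $\mathcal H$ may contain all predictors. For a distribution $D$, write

$$
F_D(w)=\mathbb E_{z\sim D}f(w,z),\qquad L_D(h)=\mathbb E_{z\sim D}\ell(h,z),\qquad \Delta_D(h)=L_D(h)-\min_{w\in\mathcal W}F_D(w).
$$

Throughout, $0<\varepsilon\le1/2$, logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Rotation invariance.** A problem is *rotation invariant* if for every orthogonal matrix $U$ there are maps $z\mapsto z^U$ on $\mathcal Z$ and $h\mapsto h^U$ on $\mathcal H$ such that

$$
f(Uw,z^U)=f(w,z),\qquad \ell(h^U,z)=\ell(h,z^U). \tag{2}
$$

For a proper problem, this says that a rotated loss is again a permitted loss. Classes defined by smoothness, strong convexity, the rank of the Hessian, or generalized linear structure all have this property.

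**Learnability.** A learner for a finite set $\mathcal Z_0\subseteq\mathcal Z$ maps $S=(z_1,\dots,z_m)\in\mathcal Z_0^m$ to a random $h_S\in\mathcal H$. It is *$\varepsilon$-accurate* if $\mathbb E_{S\sim D^m}\Delta_D(h_S)\le\varepsilon$ for every $D$ on $\mathcal Z_0$. The *information complexity* of the problem is

$$
\mathrm{IC}(m,\varepsilon)=\sup_{\mathcal Z_0\text{ finite}}\ \ \inf_{\varepsilon\text{-accurate learners}}\ \ \sup_{D\text{ on }\mathcal Z_0} I(h_S;S).
$$

Define $\mathrm{IC}_{\rm ind}$ in the same way using $\sum_i I(h_S;z_i)$. Since the examples are independent, $\mathrm{IC}_{\rm ind}\le\mathrm{IC}$.

**Information theory.** Call $X$ *$L$-subgaussian* under $\mu$ if $\mathbb E_\mu e^{\lambda X}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. For such $X$ and any distribution $\nu$, the Donsker–Varadhan inequality gives

$$
|\mathbb E_\nu X|\le L\sqrt{2\,\mathrm{KL}(\nu\|\mu)}. \tag{3}
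$$

Applying this to linear functions on $\mathbb R^d$ gives

$$
\|\mathbb E_{\xi\sim\nu}\xi\|^2\le 2\,\mathrm{KL}(\nu\|\mathcal N(0,I)). \tag{4}
$$

The Rényi divergence is $\mathrm D_\alpha(P\|P')=\frac1{\alpha-1}\log\int P^\alpha P'^{\,1-\alpha}$, with $\mathrm D_1=\mathrm{KL}$. We use three standard facts [4]: it obeys data processing, bounds on it add under adaptive composition, and

$$
\mathrm D_\alpha\big(\mathcal N(x,\sigma^2I)\,\|\,\mathcal N(x',\sigma^2I)\big)=\alpha\|x-x'\|^2/(2\sigma^2).
$$

Let $P,P'$ be the output laws of a learner on two samples that differ in one example. The learner is *$\rho$-zCDP* if always $\mathrm D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha\ge1$. It is *$(1,\delta)$-differentially private* if always $P(E)\le eP'(E)+\delta$ for all events $E$.

**Description length.** A *code* for $\mathcal Z_0$ is a prior $Q$ on $\mathcal H$ together with distributions $(P_w)_{w\in\mathcal W}$ on $\mathcal H$. Its *length* is $\sup_w\mathrm{KL}(P_w\|Q)$. It has *error* $\varepsilon$ if

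$$
\mathbb E_{h\sim P_w}\ell(h,z)\le f(w,z)+\varepsilon\qquad\text{for all }w\in\mathcal W,\ z\in\mathcal Z_0 .
$$

Let $k(\varepsilon)$ be the supremum, over finite $\mathcal Z_0$, of the infimal length of a code with error $\varepsilon$. This definition involves no sample and no learner.

To express length in bits, take a code with error $\varepsilon$ and length at most $k+1/2$, and put $K=(k+1)/\varepsilon$. Then $\mathbb E_{P_w}(\log (P_w/Q))_+\le k+1/2+1/e$, so the ratio $P_w/Q$ exceeds $e^K$ with probability at most $\varepsilon$. Delete that mass, multiply the remainder by $1-\varepsilon$, and redistribute the missing mass according to $Q$. The missing mass lies in $[\varepsilon,2\varepsilon]$, so the new code satisfies

$$
\text{error}\le5\varepsilon,\qquad \varepsilon\le P_w/Q\le e^K+1 . \tag{5}
$$

By rejection sampling from a shared sequence of draws from $Q$, a sample of this $P_w$ can be transmitted in $O(K)$ bits with failure probability at most $e^{-10}$.

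**Remark on finite outputs.** We take all priors and all output laws of learners to be finitely supported. On a finite $\mathcal Z_0$, a model matters only through its loss vector in $[-1,1]^{\mathcal Z_0}$. Rounding to finitely many representatives changes the losses by an arbitrarily small amount and increases no divergence.

### 2.1 Main Results

**Theorem 1.** *For every rotation invariant problem and every $m\ge 1$,*

$$
\mathrm{IC}(m,\varepsilon)\ \ge\ \mathrm{IC}_{\rm ind}(m,\varepsilon)\ \ge\ \frac{\varepsilon^2}{m}\Big(k(3\varepsilon)-\log\lceil1/\varepsilon\rceil\Big).
$$

**Theorem 2.** *For every convex rotation invariant problem and every $m\ge4/\varepsilon^2$,*

$$
\mathrm{IC}(m,11\varepsilon)\ \le\ \frac{C\,\big(k(\varepsilon)+1/\varepsilon\big)}{\varepsilon^5\,m}.
$$

*The bound is attained by a learner that is $\rho$-zCDP with $\rho=C(k(\varepsilon)+1/\varepsilon)/(\varepsilon^5m^2)$.*

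The dimension enters these bounds only through $k$. The two theorems leave a gap that is polynomial in $1/\varepsilon$, and they measure $k$ at accuracies that differ by a constant factor. Up to these losses, the first sample size at which (1) certifies an accurate learner is $\sqrt k$.

## 3 Discussion

**Structural assumptions.** For proper learners, every coordinate-free class of convex losses either is trivial or needs information that grows with the dimension.

**Proposition 1.** *Consider a proper, convex, rotation invariant problem. Either the constant output $0$ has excess risk at most $4\varepsilon$ on every distribution, or*

$$
\mathrm{IC}_{\rm ind}(m,\varepsilon)\ge\frac{\varepsilon^2}{m}\Big(\frac{\varepsilon^2d}{2}-\log\lceil1/\varepsilon\rceil\Big).
$$

*Proof.* If the first alternative fails, some $w_0,z_0$ satisfy $f(w_0,z_0)\le f(0,z_0)-4\varepsilon$. Let $a$ be a subgradient of $f(\cdot,z_0)$ at $0$, so that $\|a\|\le1$. Choose an orthogonal $U_0$ for which all coordinates of $U_0a$ are equal. Let $U=\mathrm{diag}(s)U_0$, with $s$ uniform in $\{\pm1\}^d$.

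Take a code with error $3\varepsilon$ for the finitely many examples $z_0^U$, and draw $h\sim P_{Uw_0}$. By convexity and (2),

$$
f(0,z_0)+\mathbb E\langle Ua,h\rangle\le\mathbb E f(h,z_0^U)\le f(w_0,z_0)+3\varepsilon .
$$

Hence $\mathbb E\langle Ua,h\rangle\le-\varepsilon$. If instead $h\sim Q$ is independent of $s$, this inner product is $d^{-1/2}$-subgaussian. The divergence between the two laws of $(s,h)$ is at most the length of the code. So (3) gives $k(3\varepsilon)\ge\varepsilon^2d/2$, and Theorem 1 applies. ∎

**Distributional assumptions.** Let $\mathcal D$ be a family of finitely supported distributions that is closed under mixtures and under the maps $z\mapsto z^U$. Bounds on the second moment of the gradients define such families, as does strong convexity of the population loss. Define its information complexity using convex hulls of finite subsets of $\mathcal D$.

Form a new problem whose examples are the members $D\in\mathcal D$, with losses $F_D$ and $L_D$. Both theorems hold for $\mathcal D$, with $k$ the description length of the new problem. For the lower bound, a learner for $\mathcal D$ solves the new problem by drawing one point from each example, and by data processing this does not increase the information. For the upper bound, use the code of the new problem in the proof of Theorem 2. In particular, Proposition 1 extends to all such families.

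**Improper linear prediction.** Let $z=(x,\phi)$, where $\|x\|\le1$ and $\phi:[-1,1]\to[-1,1]$ is convex and $1$-Lipschitz, and let $f(w,z)=\phi(\langle w,x\rangle)$. Permit outputs $h\in\mathbb R^d$ of norm at most $B\ge2$, with predictions clipped to $[-1,1]$. Then

$$
\frac{(1-\varepsilon)^2d}{2B^2}\ \le\ k(\varepsilon)\ \le\ \frac{8}{\varepsilon^2}\Big(1+\frac d{B^2}\Big).
$$

For the lower bound, take $\phi(t)=-t$ and $x=w$ uniform in $\{\pm d^{-1/2}\}^d$. For fixed $h$ the clipped prediction is $B/\sqrt d$-subgaussian, and under the code its mean is at least $1-\varepsilon$. Now apply (3).

For the upper bound, use $P_w=\mathcal N(w,\sigma^2I)$ and $Q=\mathcal N(0,\sigma^2I)$ with $\sigma=\frac\varepsilon4\min\{1,B/\sqrt d\}$, replacing outputs of norm above $B$ by $0$. The error is at most $\sigma+8\sigma^2d/B^2<\varepsilon$.

At constant accuracy, the required information is therefore of order $d/(B^2m)$ until $B$ reaches order $\sqrt d$. This interpolates between the two examples of the introduction.

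**Comparison to uniform convergence bounds.** Even unrestricted predictors need not remove the dimension. Let $z=(X,y)$, where $X$ is symmetric with $\|X\|_{\rm op}\le1$ and $y=\pm1$. Let $\mathcal H$ contain all functions from such matrices to $[-1,1]$, and set

$$
f(w,z)=-\tfrac y2\,w^\top Xw,\qquad \ell(h,z)=-\tfrac y2\,h(X).
$$

This problem is rotation invariant, with $X\mapsto UXU^\top$. By matrix concentration [20], the class $f$ has uniform convergence at rate $O(\sqrt{\log d/m})$.

**Proposition 2.** *For this problem and fixed $\varepsilon\le1/100$, we have $k(\varepsilon)=\Theta(\sqrt d)$ as $d\to\infty$. Consequently $\mathrm{IC}_{\rm ind}(m,1/300)=\Omega(\sqrt d/m)$.*

So $O(\log d)$ examples suffice for learning, while (1) needs $\Omega(d^{1/4})$ examples for every representation of the predictor.

*Proof.* We use the partial matching theorem of [8]. Alice holds $s\in\{\pm1\}^d$. Bob holds $d/4$ disjoint pairs $\{i,j\}$ and the signs $t_{ij}=y\,s_is_j$, for an unknown $y\in\{\pm1\}$. Every one-way public-coin protocol from which Bob recovers $y$ with probability $2/3$ uses $\Omega(\sqrt d)$ bits. We ignore up to three coordinates so that $4$ divides $d$.

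Put $w=s/\sqrt d$ and $X=\sum t_{ij}(e_ie_j^\top+e_je_i^\top)$. Then $\|X\|_{\rm op}=1$ and $w^\top Xw=y/2$. Alice transmits $h\sim P_w$ using (5) with $\varepsilon=1/100$, so that $\mathbb E[y\,h(X)]\ge0.4$. Bob answers $+1$ with probability $(1+h(X))/2$. He is correct with probability at least $0.7-e^{-10}>2/3$. Hence $k(1/100)=\Omega(\sqrt d)$.

The upper bound is a Gaussian version of Raz's protocol [16]. Draw $u\sim\mathcal N(\sqrt b\,w,I)$, whose divergence from $\mathcal N(0,I)$ is at most $b/2$. The estimate $(u^\top Xu-\operatorname{tr}X)/b$ has mean $w^\top Xw$ and variance at most $4/b+2d/b^2$. Clip it to $[-1,1]$ and take $b=C(\sqrt d/\varepsilon+1/\varepsilon^2)$. ∎

**Nonconvex problems.** Without convexity, description length still determines the sample size needed by (1) up to a polynomial. Take a code with error $\varepsilon$ and length at most $k(\varepsilon)+1$, and put $\beta=(k(\varepsilon)+1)/\varepsilon$. Output $h$ with probability proportional to $Q(h)e^{-\beta L_S(h)}$, where $L_S$ is the empirical loss.

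By the Gibbs variational principle, the expected empirical loss is at most $\min F_D+2\varepsilon$. Changing one example changes log-probabilities by at most $4\beta/m$, which gives $I(h_S;S)\le8\beta^2/m$ [4]. So (1) certifies accuracy $O(\varepsilon)$ with $O((k(\varepsilon)+1)/\varepsilon^2)$ examples. By Theorem 1, roughly $\sqrt k$ examples are necessary on any rotation invariant problem.

**Differential privacy.** Approximate privacy does not by itself bound mutual information independently of the domain. Nevertheless it has the same characterization.

**Theorem 3.** *Consider a rotation invariant problem.*

1. *If every finite $\mathcal Z_0$ has an $\varepsilon$-accurate, $(1,\varepsilon/m)$-differentially private learner with $m$ examples, then*
$$m\ge \frac{\varepsilon}{C}\sqrt{\frac{k(9\varepsilon)}{\log(1/\varepsilon)}}.$$
2. *If the problem is convex and $0<\delta\le1/2$, then $C\varepsilon^{-5/2}\sqrt{(k(\varepsilon)+1/\varepsilon)\log(1/\delta)}$ examples suffice for an $11\varepsilon$-accurate, $(1,\delta)$-differentially private learner.*

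The proof is in Appendix A. The lower bound of [13] was built from a privacy attack. Theorems 1–3 show that on every convex rotation invariant problem, information bounds and privacy have the same obstruction.

**The role of symmetry.** Theorem 1 fails without invariance. Take the proper problem $f(w,z)=-\langle w,z\rangle$ on $\mathcal Z=\{e_1,\dots,e_d\}$. A code with error $1/2$ has $P_{e_i}(h_i\ge1/4)\ge1/3$, and each $h$ has at most $16$ such coordinates. Hence $k(1/2)=\Omega(\log d)$.

Now consider the learner that deletes from the empirical mean every coordinate seen only once, and then normalizes. Its excess risk is $O(1/\sqrt m)$. A coordinate of probability $p$ survives with probability at most $m^2p^2$, so it contributes $O_m(p)$ to the entropy of the output. The information is therefore bounded independently of $d$.

**Open Problem.** *Is there a rotation invariant nonconvex problem that is learnable with $\mathrm{poly}(1/\varepsilon)$ examples, but on which (1) needs $k^{1-o(1)}$ examples?*

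## 4 Technical overview

The lower bound starts from a difficulty. Large description length tells us only that some distribution of pairs $(w,z)$ is hard to encode. It need not be hard to learn with little information, because one example might reveal $w$ exactly. The output could then depend on the population alone.

We fix this in two steps. A random rotation makes the direction of $w$ uniform without making it easier to encode. We then generate each example from its own slightly perturbed direction. By the Lipschitz property, the unperturbed parameter remains good, but the sample no longer determines it.

Formally, let $N$ be a Markov kernel from $\mathbb R^d$ to a finite subset of $\mathcal Z$. The associated *smooth family* $(D_g)_{g\in\mathbb R^d}$ generates an example by

$$
\xi\sim\mathcal N(0,I),\qquad z\sim N(\cdot\mid g\cos\varepsilon+\xi\sin\varepsilon). \tag{6}
$$

**Lemma 1.** *Let the problem be rotation invariant, and let $g\sim\mathcal N(0,I)$. Suppose that for every smooth family there are a kernel $g\mapsto R_g$ and a prior $Q$ on $\mathcal H$ with*

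$$
\mathbb E_g\,\mathrm{KL}(R_g\|Q)\le K,\qquad \mathbb E_g\mathbb E_{h\sim R_g}\Delta_{D_g}(h)\le\gamma .
$$

*Then $k(\gamma+2\varepsilon)\le K+\log\lceil1/\varepsilon\rceil$.*

For the upper bound, we want to encode the output of a stable learner. An arbitrary code may be discontinuous in $w$. Gaussian noise of norm $\varepsilon$ makes it continuous, but the usual analysis of that noise costs a factor $d$.

We show that the cost can be reduced to about $k$. After adding noise, the log-likelihood of each codeword has gradient of norm about $\sqrt{kd}$. If the code is also randomly rotated, a fixed change in $w$ sees only a $1/\sqrt d$ fraction of this gradient.

**Lemma 2.** *Let the problem be rotation invariant, with $k=k(\varepsilon)<\infty$. For every finite $\mathcal Z_0$ there are distributions $(M_w)_{w\in\mathcal W}$ on a finite subset of $\mathcal H$ such that, for all $w,w'\in\mathcal W$, $z\in\mathcal Z_0$ and $\alpha\ge1$,*

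$$
\mathbb E_{h\sim M_w}\ell(h,z)\le f(w,z)+10\varepsilon,\qquad 
\mathrm D_\alpha(M_w\|M_{w'})\le\alpha\,\frac{C(k+1/\varepsilon)}{\varepsilon^3}\,\|w-w'\|^2 .
$$

In both proofs, $U$ is a Haar random orthogonal matrix. We fix a Borel rounding $U\mapsto\hat U$ to a finite set of orthogonal matrices, with $\|U-\hat U\|_{\rm op}\le\varepsilon/4$.

### 4.1 Proof of Lemma 1

Fix a finite $\mathcal Z_0$, a radius $r\in(0,1]$, a finite set $W_r$ of vectors of norm $r$, and a distribution $\pi$ on $W_r\times\mathcal Z_0$. We first construct a code on $W_r$ with small average error under $\pi$.

Draw independently $(w,z)\sim\pi$, the rotation $U$, a standard Gaussian vector $\xi'$, and a scalar $\chi$ distributed as the norm of a standard Gaussian vector. Set

$$
g'=\chi\,Uw/r,\qquad g=g'\cos\varepsilon+\xi'\sin\varepsilon,\qquad z'=z^{\hat U}.
$$

Conditionally on any value of $(w,z)$, both $g'$ and $g$ are standard Gaussian.

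Let $N$ be the conditional law of $z'$ given $g'$. It takes values in a finite set, so it defines a smooth family. The pair $(g,g')$ is exchangeable, and $z'$ is independent of $g$ given $g'$. Hence the conditional law of $z'$ given $g$ is exactly $D_g$.

Take $R_g$ and $Q$ from the hypothesis, and draw $h\sim R_g$ independently of everything else given $g$. Let $P_w$ be the law of $h^{\hat U}$ given $(w,z)$. This law does not depend on $z$.

*Length.* Let $Q'$ be the law of $h^{\hat U}$ when $h\sim Q$ is independent of $U$. By data processing applied to $(U,g,h)$, for every $w\in W_r$,

$$
\mathrm{KL}(P_w\|Q')\le\mathbb E\big[\mathrm{KL}(R_g\|Q)\mid w\big]\le K .
$$

*Error.* We claim that

$$
\mathbb E\left\|\frac g{\|g\|}-\frac{g'}{\|g'\|}\right\|\le\varepsilon . \tag{7}
$$

As $t$ runs over $[0,2\pi]$, the direction of $g'\cos t+\xi'\sin t$ traverses a great circle once. This process is stationary in $t$, so its expected arc length over $[0,\varepsilon]$ is $\varepsilon$. This proves (7).

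Since $rg'/\|g'\|=Uw$, we obtain from (2), the hypothesis and (7) that

$$
\begin{aligned}
\mathbb E\,\ell(h^{\hat U},z)=\mathbb E\,\ell(h,z')=\mathbb E\,L_{D_g}(h)
&\le\mathbb E\,F_{D_g}\big(rg/\|g\|\big)+\gamma\\
&=\mathbb E\,f\big(rg/\|g\|,z'\big)+\gamma\\
&\le\mathbb E\,f(\hat Uw,z^{\hat U})+\gamma+\tfrac54\varepsilon\\
&=\mathbb E_\pi f(w,z)+\gamma+\tfrac54\varepsilon .
\end{aligned}
$$

*From average to worst case.* By joint convexity of KL, the codes on $W_r$ of length at most $K$ form a convex set. Their error vectors

$$
\big(\mathbb E_{P_w}\ell(h,z)-f(w,z)\big)_{(w,z)\in W_r\times\mathcal Z_0}
$$

form a bounded convex subset of a finite dimensional space. Apply the minimax theorem to its closure. Since $\pi$ was arbitrary, some code of length at most $K$ has error at most $\gamma+\frac{11}8\varepsilon$ on every pair.

Finally, let $n=\lceil1/\varepsilon\rceil$, use the radii $(j-\frac12)/n$ for $j=1,\dots,n$, and let each $W_r$ be an $\varepsilon/8$-net of its sphere. Every $w\in\mathcal W$ is within $5\varepsilon/8$ of a point in one of these nets, and we encode it as that point. The total error is at most $\gamma+2\varepsilon$. Averaging the $n$ priors adds at most $\log n$ to the length. ∎

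### 4.2 Proof of Lemma 2

Take a code $(P_w,Q)$ satisfying (5) on the finite set of all examples $z^{\hat U}$ with $z\in\mathcal Z_0$. Any two values of the ratio $P_w/Q$ differ by a factor of at most $e^\Lambda$, where

$$
\Lambda=\log\frac{e^{(k+1)/\varepsilon}+1}{\varepsilon}\le\frac{k+2}{\varepsilon}.
$$

Let $\Pi$ be projection onto $\mathcal W$ followed by rounding to a finite $\varepsilon/2$-net, and put $\sigma=\varepsilon/\sqrt d$. For $x\in\mathcal W$, let $T_x$ be the law of the pair $(U,h)$ generated by

$$
\xi\sim\mathcal N(0,I),\qquad h\sim P_{\Pi(Ux+\sigma\xi)} .
$$

The expected distance from $\Pi(Ux+\sigma\xi)$ to $\hat Ux$ is at most $2\varepsilon$. By (2) and (5),

$$
\mathbb E_{T_x}\ell(h^{\hat U},z)\le f(x,z)+7\varepsilon\qquad\text{for all }z\in\mathcal Z_0. \tag{8}
$$

If $d\le1/\varepsilon^2$, let $M_w$ be the law of $h^{\hat U}$ under $T_w$. The Gaussian formula and data processing bound the divergence by $\alpha\|w-w'\|^2/(2\varepsilon^4)$, which proves the lemma. From now on, assume $d>1/\varepsilon^2$.

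**Step 1: a gradient bound.** The density of $T_x$ with respect to $\mathrm{Haar}\otimes Q$ is $q_h(Ux)$, where

$$
q_h(v)=\mathbb E_\xi\,P_{\Pi(v+\sigma\xi)}(h)/Q(h).
$$

This function is smooth and bounded away from zero and infinity. Differentiating the Gaussian density shows that $\sigma\nabla\log q_h(v)$ is the mean of $\xi$ under the Gaussian measure reweighted by $P_{\Pi(v+\sigma\xi)}(h)/(Q(h)q_h(v))$. The weight is at most $e^\Lambda$, so (4) gives

$$
\|\nabla\log q_h(v)\|^2\le2\Lambda/\sigma^2 . \tag{9}
$$

This is the Euclidean form of Hamilton's gradient estimate for the heat equation [10].

**Step 2: points of equal norm.** We show that if $\|x\|=\|x'\|$, then

$$
\mathrm D_\alpha(T_x\|T_{x'})\le5\alpha\Lambda\|x-x'\|^2/\varepsilon^2 . \tag{10}
$$

Assume $x\ne x'$. Join them by a shortest great circle arc $(x_t)_{0\le t\le1}$, traversed at constant speed $\|\dot x_t\|\le\frac\pi2\|x-x'\|$. Consider the score

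$$
Y_t=\frac{\partial}{\partial t}\log q_h(Ux_t)=\big\langle\nabla\log q_h(Ux_t),\,U\dot x_t\big\rangle .
$$

The density of $T_{x_t}$ depends on $U$ only through $Ux_t$, and $\dot x_t\perp x_t$. Therefore, under $T_{x_t}$ and conditionally on $(Ux_t,h)$, the vector $U\dot x_t$ is uniform on a sphere in the hyperplane orthogonal to $Ux_t$.

A coordinate of a uniform unit vector in dimension $d-1$ is $(d-1)^{-1/2}$-subgaussian. By (9), $Y_t$ is thus $L$-subgaussian under $T_{x_t}$, with

$$
L^2=\frac{2\Lambda\|\dot x_t\|^2}{\sigma^2(d-1)}\le\frac{10\Lambda\|x-x'\|^2}{\varepsilon^2}.
$$

Let $\nu$ have density proportional to $T_x^\alpha T_{x'}^{1-\alpha}$, and put $\Phi(t)=\mathrm{KL}(\nu\|T_{x_t})$. By (3),

$$
|\Phi'(t)|=|\mathbb E_\nu Y_t|\le L\sqrt{2\Phi(t)},\qquad\text{so}\qquad\sqrt{\Phi(1)}\le\sqrt{\Phi(0)}+L/\sqrt2 .
$$

For $\alpha=1$ we have $\Phi(0)=0$, and (10) follows. For $\alpha>1$, the definition of $\nu$ gives

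$$
\begin{aligned}
(\alpha-1)\mathrm D_\alpha(T_x\|T_{x'})&=(\alpha-1)\Phi(1)-\alpha\Phi(0)\\
&\le\max_{a\ge0}\Big[(\alpha-1)\big(a+L/\sqrt2\big)^2-\alpha a^2\Big]=\alpha(\alpha-1)L^2/2 .
\end{aligned}
$$

This proves (10).

**Step 3: the radius.** Rotations do not hide a change in norm, so we release a noisy norm separately. Given $w$, choose $j\in\{1,\dots,d\}$ uniformly and let $v=w-w_je_j$. Draw $r$ from $\mathcal N(\|v\|,\varepsilon^2)$ and clip it to $[0,1]$. Set

$$
y=v+(r-\|v\|)_+\,e_j,\qquad x=r\,y/\|y\| ,
$$

with $x=0$ if $r=0$. Then draw $(U,h)\sim T_x$. Let $M_w$ be the resulting law of $h^{\hat U}$.

If $\|v\|\ge r$, then $\|x-v\|=\|v\|-r$. Otherwise $\|v\|\le\|y\|\le r$, and $\|x-v\|\le2(r-\|v\|)$. Hence

$$
\mathbb E\|x-w\|\le \mathbb E|w_j|+2\varepsilon\le d^{-1/2}+2\varepsilon\le3\varepsilon .
$$

Together with (8), this gives error $10\varepsilon$.

For fixed $(j,r)$, the map $w\mapsto y$ is $\sqrt2$-Lipschitz and $\|y\|\ge r/\sqrt2$. Thus $x$ equals $\sqrt2$ times the projection of $y$ onto the ball of radius $r/\sqrt2$. It follows that $w\mapsto x$ is a $2$-Lipschitz map into the sphere of radius $r$.

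The index $j$ is independent of $w$, and $r$ is a post-processed Gaussian whose mean is $1$-Lipschitz in $w$. By composition and (10),

$$
\mathrm D_\alpha(M_w\|M_{w'})\le\alpha\big(\tfrac12+20\Lambda\big)\|w-w'\|^2/\varepsilon^2 .
$$

The bound on $\Lambda$ completes the proof. ∎

## 5 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We may assume that $\mathrm{IC}_{\rm ind}(m,\varepsilon)$ is finite. Fix $J>\mathrm{IC}_{\rm ind}(m,\varepsilon)$ and a smooth family. On its finite domain there is an $\varepsilon$-accurate learner with $\sum_iI(h_S;z_i)\le J$ for every distribution.

Draw $g\sim\mathcal N(0,I)$. Generate $S\sim D_g^m$ as in (6), using independent vectors $\xi_1,\dots,\xi_m$, and let $h=h_S$. Let $R_g$ be the law of $h$ given $g$, and let $Q$ be its marginal law.

For $h$ in the support of $Q$, the function $g\mapsto R_g(h)$ is smooth and positive. Differentiating the Gaussian densities in (6) gives

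$$
\nabla_g\log R_g(h)=\cot\varepsilon\,\sum_{i=1}^m\mathbb E[\xi_i\mid g,h].
$$

The Gaussian logarithmic Sobolev inequality [9] states that $\mathbb E[q\log(q/\mathbb Eq)]\le\frac12\mathbb E[\|\nabla q\|^2/q]$ for smooth positive $q$. Apply it to $q(g)=R_g(h)$ and sum over $h$:

$$
\begin{aligned}
\mathbb E_g\,\mathrm{KL}(R_g\|Q)
&\le\tfrac12\,\mathbb E\|\nabla_g\log R_g(h)\|^2\\
&\le\frac m{2\varepsilon^2}\sum_{i=1}^m\mathbb E\big\|\mathbb E[\xi_i\mid g,h]\big\|^2 &&\text{Cauchy–Schwarz, }\cot\varepsilon\le1/\varepsilon\\
&\le\frac m{\varepsilon^2}\sum_{i=1}^mI(h;\xi_i\mid g) &&\text{by (4)}\\
&\le\frac m{\varepsilon^2}\sum_{i=1}^mI(h;z_i\mid g) &&\text{data processing}\\
&\le\frac{mJ}{\varepsilon^2}.
\end{aligned}
$$

The fourth line uses that $\xi_i\to z_i\to h$ is a Markov chain given $g$.

Lemma 1 now applies with $\gamma=\varepsilon$ and $K=mJ/\varepsilon^2$. It gives $k(3\varepsilon)\le mJ/\varepsilon^2+\log\lceil1/\varepsilon\rceil$. Let $J$ decrease to $\mathrm{IC}_{\rm ind}(m,\varepsilon)$. ∎

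**Proof of Theorem 2.** Assume $k(\varepsilon)<\infty$, fix a finite $\mathcal Z_0$, and let

$$
w_S=\arg\min_{w\in\mathcal W}\ \frac1m\sum_{i=1}^mf(w,z_i)+\frac\varepsilon2\|w\|^2 .
$$

The stability theorem for regularized risk minimization [19, Chapter 13] gives, for samples $S,S'$ that differ in one example,

$$
\|w_S-w_{S'}\|\le\frac2{\varepsilon m},\qquad 
\mathbb E F_D(w_S)\le\min_{\mathcal W}F_D+\frac\varepsilon2+\frac2{\varepsilon m}.
$$

Output $h_S\sim M_{w_S}$, with $M$ from Lemma 2. Since $m\ge4/\varepsilon^2$, this learner is $11\varepsilon$-accurate. The stability bound and Lemma 2 show that it is $\rho$-zCDP with the stated $\rho$.

Write $S_{-i}$ for the sample without $z_i$. Independence of the examples and convexity of KL give

$$
I(h_S;S)\le\sum_{i=1}^mI(h_S;z_i\mid S_{-i})\le m\max_{S,S'}\mathrm{KL}(M_{w_S}\|M_{w_{S'}})\le m\rho ,
$$

where the maximum is over samples that differ in one example. ∎

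## A The bound for approximate differential privacy

We prove Theorem 3. Part 2 follows from Theorem 2, because a $\rho$-zCDP algorithm is $(1,\delta)$-differentially private whenever $\rho+2\sqrt{\rho\log(1/\delta)}\le1$ [4].

For part 1 we verify the hypothesis of Lemma 1, using tail bounds in place of mutual information. Fix a smooth family and a private learner $A$ on its domain, with $\delta=\varepsilon/m$. Define $g,S,h,R_g,Q$ as in the proof of Theorem 1. For $h$ in the support of $Q$, put

$$
p_h(S)=\frac{\Pr[A(S)=h]}{Q(h)},\qquad q_h(g)=\frac{R_g(h)}{Q(h)} .
$$

For each fixed $h$, both functions have mean $1$.

**Privacy bounds the likelihood ratio.** The following is a simple form of the max-information bound of [17]. Let $A_i$ be the law of $h$ given $g,z_1,\dots,z_i$. Averaging the privacy inequality over the later examples and over a replacement for $z_i$ gives $A_i(E)\le eA_{i-1}(E)+\delta$ for every $E$.

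For $E=\{h:A_i(h)>2eA_{i-1}(h)\}$, this implies $A_i(E)\le2\delta$. Since $2e\le e^2$, a union bound over $i$ yields

$$
\Pr\big[p_h(S)>e^{2m}q_h(g)\big]\le2m\delta=2\varepsilon . \tag{11}
$$

**Hypercontractivity.** Let $\bar g$ be the sum of the $m$ vectors $g\cos\varepsilon+\xi_i\sin\varepsilon$, scaled to be standard Gaussian. Its coordinatewise correlation $\tau$ with $g$ satisfies

$$
\tau^2=\frac{m\cos^2\varepsilon}{m\cos^2\varepsilon+\sin^2\varepsilon},\qquad 1-\tau\ge\frac{\varepsilon^2}{4m}.
$$

Gaussian hypercontractivity [15] states that $\mathbb E[a(g)b(\bar g)]\le\|a\|_{1+\tau}\|b\|_{1+\tau}$ for nonnegative $a,b$. The statistic $\bar g$ is sufficient for $g$, so $S$ is independent of $g$ given $\bar g$. By conditional Jensen, the same inequality holds when $b$ is a function of $S$.

For a fixed $h$ and an integer $j\ge0$, apply it to

$$
a=\mathbf 1\{q_h\ge e^j\},\qquad b=p_h\,\mathbf 1\{p_h\le e^{2m+j+1}\}.
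$$

Here $\mathbb Ea^{1+\tau}\le e^{-j}$ and $\mathbb Eb^{1+\tau}\le e^{\tau(2m+j+1)}$. Averaging over $h\sim Q$ gives, under the joint law of $(g,S,h)$,

$$
\begin{aligned}
\Pr\big[e^j\le q_h(g)<e^{j+1},\ p_h(S)\le e^{2m}q_h(g)\big]
&\le\exp\Big(\frac{\tau(2m+1)-(1-\tau)j}{1+\tau}\Big)\\
&\le\exp\Big(m+\frac12-\frac{j\varepsilon^2}{8m}\Big).
\end{aligned}
$$

For $K=\lceil Cm^2\varepsilon^{-2}\log(1/\varepsilon)\rceil$, the sum of these bounds over $j\ge K$ is at most $\varepsilon$. With (11), we obtain $\Pr[q_h(g)\ge e^K]\le3\varepsilon$.

**Truncation.** Form $R'_g$ from $R_g$ by removing the mass on $\{h:q_h(g)\ge e^K\}$ and redistributing it according to $Q$. Then $R'_g\le(e^K+1)Q$, so $\mathrm{KL}(R'_g\|Q)\le K+1$. Since losses lie in $[-1,1]$, the average excess risk of $R'_g$ is at most $\varepsilon+2\cdot3\varepsilon=7\varepsilon$. Lemma 1 gives

$$
k(9\varepsilon)\le K+1+\log\lceil1/\varepsilon\rceil\le Cm^2\varepsilon^{-2}\log(1/\varepsilon),
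$$

which is part 1. ∎
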